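# Sparse Updates, Dense Training: Reproducing Noisy SGD in Distribution with a Few Neurons per Step

Claude

*Autonomous unpublished manuscript*

## Table of Contents

- A Slow Change under Noise
- B Sparse Update Scheduler
- C Applications to Neural Network Training
- D Related Work
- E Discussions

## A SLOW CHANGE UNDER NOISE

In this section, we pose the question and summarize the answer. SLIDE (B. Chen et al., 2020) and MONGOOSE (B. Chen et al., 2021) save time by updating only the neurons that a hash table retrieves. MONGOOSE shows that slowly changing weights make the table cheap to maintain. Its theorem does not compare the resulting network with the one that dense training would have produced. We show that, for noisy training, the effect of all the skipped updates can be restored while computing almost none of them.

**Settings.** A model has $n$ neurons, or other blocks of weights, $w_1,\dots,w_n$, each of dimension at most $d$. Fix the initialization $w^{(0)}$ and the sequence of training examples. The *dense run* is

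$$w_i^{(k+1)}=a\,w_i^{(k)}+p_{i,k}(w^{(k)})+u_{i,k}(w^{(k)})+s\,\xi_{i,k},\qquad k=0,\dots,T-1. \tag{1}$$

Here $a\in[1/2,1]$ accounts for weight decay, $s>0$, and the $\xi_{i,k}$ are independent standard Gaussian vectors. The gradient step is split into a sparse part $p$ of any magnitude and a dense but slow part $u$.

**Assumption A.1.** *All maps are measurable, and the following hold.*

1. *(Active part) Sets $A_k\subseteq[n]$ are given before the run. The map $p_{i,k}$ vanishes for $i\notin A_k$ and depends only on the neurons in $A_k$.*
2. *(Slow part) We have $u_{i,k}(w)=\mathbb E_\omega[g_{i,k}(\omega,w)]$, where the law $\pi_{i,k}$ of $\omega$ does not depend on $w$. The estimator $g_{i,k}(\omega,\cdot)$ depends only on the neurons in $A_k\cup R(\omega)$, where $\mathbb E|R(\omega)|\le q$. It satisfies $\|g_{i,k}\|_2\le\beta_i$ for known numbers $\beta_i>0$.*

Write $C^2=\sum_i\beta_i^2$. This plays the role of MONGOOSE's $\ell_2$ bound on the expected step, although we impose it on the estimator. We assume no convexity or continuity.

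**Results.** We sample the final weights of Eq. 1, jointly over all neurons, to total variation distance $\delta$. Apart from $O(n)$ work for the output, the amortized number of neurons touched in step $k$ is

$$O(|A_k|)+\widetilde O\big((q+1)^2\,C^2/s^2\big).$$

The notation $\widetilde O$ hides one logarithm, and $\delta$ appears only inside it. Any guarantee on the densely trained network, whether about its loss, its features or its generalization, therefore transfers with additional failure probability $\delta$. For constant $q$, the term $C^2/s^2$ is optimal up to the logarithm.

The table lists consequences for step size $\eta$, temperature $\tau$ and training time $t=\eta T$. The precise conditions are in Section C.

| Model | Dense run | This paper |
|---|---|---|
| Two-layer mean-field network of width $n$ | $nT$ | $\widetilde O(n+nt/\tau)$ |
| Fixed-depth mean-field network with $n$ weight blocks | $nT$ | $\widetilde O(n+nt/\tau)$ |
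| Softmax layer with $n$ classes and bounded logits | $nT$ | $\widetilde O(n+T+t/\tau)$ |
| $n$ particles with any bounded pair force | $n^2T$ | $\widetilde O(n+nt/\tau)$ |

For fixed $t$ and $\tau$, an entire training run in the first two rows costs as much as logarithmically many dense steps. This holds for arbitrary data, with feature learning and with no sparsity in the activations.

## B SPARSE UPDATE SCHEDULER

Lazy maintenance comes from linear program solvers (Cohen et al., 2019), and MONGOOSE uses it to postpone changes to a hash table. We schedule the gradient computations themselves. The construction draws on parametrix expansions (Bally & Kohatsu-Higa, 2015), sign-flip proposals (Livingstone & Zanella, 2022) and backward exploration of dependencies (Ferrari et al., 2002). This section proceeds as follows.

- Section B.1 gives the algorithm and the main theorem.
- Section B.2 derives the theorem from the later lemmas.
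- Section B.3 proves an exact identity for one round of the scheduler.
- Section B.4 bounds the error caused by clipping.
- Section B.5 bounds the number of scheduled events.
- Section B.6 proves the lower bound and compares with subsampling.

### B.1 MAIN RESULT

The *work* of a run is the number of neuron values it computes, plus the number of calls to $g$, plus the total size of their sets $R(\omega)$. Real arithmetic and sampling from fixed one-dimensional distributions take unit time.

**Theorem B.1** (Dense training from sparse updates)**.** *Under Assumption A.1, let $\delta\in(0,1)$ and put*

$$K=n+\sum_{k<T}|A_k|,\qquad \mathcal E=\frac{TC^2}{s^2},\qquad H=K+24(q+1)\mathcal E,\qquad L^2=4\ln\frac{2H}{\delta}.$$

*The law of the output of Algorithm 1 is within total variation distance $\delta$ of the law of $w^{(T)}$. The expected work is*

$$O\big(K+(q+1)^2\,\mathcal E L^2\big). \tag{2}$$

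*Besides drawing the seeds $\omega$ and evaluating $p$ and $g$, the algorithm uses $O(d+\log n)$ time per unit of work.*

**Notation.** We treat time as continuous, so that step $k$ occupies $[k,k+1)$. Define

$$\mu=\int_0^1a^\zeta d\zeta,\qquad \nu=\int_0^1a^{2\zeta}d\zeta,\qquad s_\ell^2=\frac{s^2}{\nu}\int_0^\ell a^{2\zeta}d\zeta,\qquad c_\ell=\frac{s\sqrt\ell\,a^\ell}{2\mu s_\ell}.$$

Without weight decay, $s_\ell=s\sqrt\ell$ and $c_\ell=1/2$. In general $s_\ell^2\ge s^2\ell a^{2\ell}$ and $\mu\ge1/2$, so $c_\ell\le1$. Let $\operatorname{clip}(h)=\max(-1,\min(1,h))$.

A *checkpoint* is a pair $(i,t)$ at which a value of neuron $i$ will be computed. The initial checkpoints are

$$S_0=([n]\times\{0,T\})\cup\{(i,k):i\in A_k\},\qquad |S_0|\le2K.$$

For a finite set $S\supseteq S_0$ and $v<T$, let $\ell_i^S(v)$ be the time from $v$ to the first checkpoint of neuron $i$ strictly after $v$. Set

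$$\lambda_i^S(v)=\frac{2L\beta_i}{s\sqrt{\ell_i^S(v)}}.$$

The algorithm stores the weights as $X+Y$, where $Y$ accumulates the active part.

**Algorithm 1.**

SCHEDULE runs backward in time and never looks at the weights.

1. Set $S=S_0$ and $r=T$.
2. Draw a Poisson process on $[n]\times(0,r)$ with intensity $\lambda_i^S(v)$. If it is empty, stop.
3. Let $(i,v)$ be its latest point. Draw $\omega\sim\pi_{i,\lfloor v\rfloor}$ and record the *event* $(i,v,\omega)$. Add $(i,v)$ and $R(\omega)\times\{\lfloor v\rfloor\}$ to $S$. Set $r=v$ and return to Step 2.

TRAIN runs forward in time with the final set $S$. Set $X(0)=w^{(0)}$ and $Y^{(0)}=0$. For $k=0,\dots,T-1$:

4. Visit the checkpoints $(i,v)$ with $k\le v<k+1$ in increasing order of $v$. For each, put $\ell=\ell_i^S(v)$ and draw $Z\sim\mathcal N(0,I)$. If an event $(i,v,\omega)$ was recorded, compute
$$h=\frac{c_\ell}{L\beta_i}\big\langle g_{i,k}(\omega,X(k)+Y^{(k)}),\,Z\big\rangle \tag{3}$$
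and replace $Z$ by $-Z$ with probability $(1-\operatorname{clip}h)/2$. In either case set $X_i(v+\ell)=a^\ell X_i(v)+s_\ell Z$.
5. Set $Y_i^{(k+1)}=aY_i^{(k)}+p_{i,k}(X(k)+Y^{(k)})$, lazily for $i\notin A_k$.

The output is $X(T)+Y^{(T)}$.

Every coordinate of $X(k)$ needed in Steps 4 and 5 is at a checkpoint, so it has already been computed.

### B.2 PROOF OF THEOREM B.1

We start with the intuition. Suppose neuron $i$ will not be looked at for another $\ell$ steps. A gradient update made now is then blurred by noise of size $s\sqrt\ell$. It changes the law of the next observed value by only about $\beta_i/(s\sqrt\ell)$, so it should suffice to act with about this probability. The difficulty is that acting requires looking at other neurons, which shortens their unobserved intervals and forces them to act more often. We prove two facts.

- Without clipping, the sign flips would account for the slow part exactly. The estimator enters Eq. 3 linearly, so its randomness causes no bias.
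- The feedback between neurons is stable, because $|S|$ checkpoints generate only $O(L\sqrt{\mathcal E|S|})$ events.

#### B.2.1 PROOF OF CORRECTNESS

**Definition of $X^v$.** Let $B_1,\dots,B_n$ be independent standard Brownian motions, independent of the schedule, with joint filtration $(\mathcal F_t)$. Drive the dense run by $\xi_{i,k}=\nu^{-1/2}\int_k^{k+1}a^{k+1-\zeta}dB_i(\zeta)$. For $v,t\in[0,T]$, define

$$X_i^v(t)=a^tw_i^{(0)}+\frac{s}{\sqrt\nu}\int_0^ta^{t-\zeta}dB_i(\zeta)+\frac1\mu\int_0^{\min(t,v)}a^{t-\zeta}\,u_{i,\lfloor\zeta\rfloor}(w^{(\lfloor\zeta\rfloor)})\,d\zeta. \tag{4}$$

Thus the slow part is switched off at time $v$. Two properties follow directly.

- **(P1)** The value $X^v(t)$ is $\mathcal F_t$-measurable, and it equals $X^T(t)$ for $t\le v$.
- **(P2)** For $v'\ge v$, the vector $(X_i^v(v'+\ell)-a^\ell X_i^v(v'))/s_\ell$ is standard Gaussian. It is determined by the increments of $B_i$ on $[v',v'+\ell]$.

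**Functions of a path.** Given any path $X$, the recursion in Step 5 defines $Y^{(k)}$ as a function of the values of $X$ at the checkpoints of $S_0$ before time $k$. For the path $X^T$, induction on $k$ gives $X^T(k)+Y^{(k)}=w^{(k)}$.

Fix a measurable test function of the final weights with values in $[0,1]$. Applying it to $X(T)+Y^{(T)}$ gives a function $F(X)$ of the values at $S_0$.

For an event $e=(i,v,\omega)$, let $h_e(X)$ be the expression in Eq. 3 with $Z=(X_i(v+\ell)-a^\ell X_i(v))/s_\ell$. All checkpoints added with or after $e$ have time at most $v$. Hence $\ell=\ell_i^S(v)$ is already final when $e$ is recorded, and $h_e$ depends only on checkpoints present just after that round.

**Definition of the potential.** Let $e_1,\dots,e_N$ be the events in order of discovery, with times $v_1>\dots>v_N$. By Lemma B.6, $N$ is finite almost surely. Set $r_0=T$, $r_m=v_m$ for $1\le m\le N$, and $r_m=0$ for $m>N$. Define

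$$G_m=F\cdot\prod_{j\le\min(m,N)}(1+\operatorname{clip}h_{e_j}),\qquad \Psi_m=\mathbb E_B\big[G_m(X^{r_m})\big].$$

By Lemma B.5, $0\le\Psi_m\le1$. The initial value $\Psi_0$ is the expectation of the test function under the dense run.

For $m>N$, we claim that $\Psi_m$ is its expectation under TRAIN, given the schedule. Under $X^0$, the normalized increments between consecutive checkpoints are independent with standard Gaussian density $\varphi$. Since $\operatorname{clip}h$ is odd in $Z$, the flip in Step 4 gives $Z$ the conditional density

$$\varphi(z)\frac{1+\operatorname{clip}h(z)}2+\varphi(-z)\frac{1-\operatorname{clip}h(-z)}2=\varphi(z)\,(1+\operatorname{clip}h(z)).$$

So the checkpoint values produced by TRAIN have density $\prod_{j\le N}(1+\operatorname{clip}h_{e_j})$ with respect to those of $X^0$. This proves the claim.

**Bounding the potential.** Condition on the first $m$ rounds of SCHEDULE and apply Lemma B.4 to $G_m$. It expresses $\Psi_m$ as the conditional expectation of $\Psi_{m+1}$, except that a new event $e$ contributes the factor $1+h_e$ in place of $1+\operatorname{clip}h_e$. Since $0\le F\le1$, Lemma B.5 gives

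$$\big|\mathbb E[\Psi_{m+1}-\Psi_m]\big|\le e^{-L^2/2}\,\Pr[N\ge m+1].$$

Therefore

$$\Big|\mathbb E\big[\lim_m\Psi_m\big]-\Psi_0\Big|\le e^{-L^2/2}\,\mathbb E[N]\le HL^2e^{-L^2/2}\le2He^{-L^2/4}=\delta,$$

where the first step sums over $m$ and uses bounded convergence, the second uses Lemma B.6, and the third uses $xe^{-x/4}\le2$. The test function was arbitrary, so the total variation bound follows. □

#### B.2.2 SCHEDULING TIME AND TRAINING TIME

Lemma B.6 gives the work bound in Eq. 2. It remains to account for the bookkeeping.

**Lemma B.2** (Running time)**.** *Excluding seeds and calls to $p$ and $g$, Algorithm 1 can be implemented in $O(d+\log n)$ time per unit of work.*

*Proof.* Sweep time downward, keeping one candidate Poisson point per neuron in a heap. On reaching a checkpoint $(i,t)$, replace the candidate of neuron $i$ by $t-(sE/(4L\beta_i))^2$, where $E$ is a fresh exponential variable of mean one. Discard negative candidates. This inverts the integrated intensity. Since a Poisson process is independent on disjoint sets, the sweep realizes Steps 2 and 3.

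The checkpoints of $S_0$ can be streamed in order. All other pending checkpoints lie at the integer just below the sweep. So the heap has $O(n)$ entries, and the sweep outputs the checkpoints sorted.

TRAIN skips steps that have no checkpoint. It stores each $Y_i$ with a time stamp and applies the decay on access. Each checkpoint or read then takes $O(d)$ time. □

### B.3 ONE ROUND OF THE SCHEDULER

Throughout this section, $S\supseteq S_0$ is finite, $G$ is a bounded measurable function of the values at $S$, and $\Phi(v)=\mathbb E[G(X^v)]$.

**Lemma B.3** (Switching on the slow part)**.** *The function $\Phi$ is absolutely continuous, and for almost every $v$,*

$$\Phi'(v)=\sum_{i=1}^n\lambda_i^S(v)\,\mathbb E_{B,\omega}\big[G(X^v)\,h_{(i,v,\omega)}(X^v)\big].$$

*Proof.* First let $G$ be smooth with compact support. Write $u_i=u_{i,\lfloor v\rfloor}(w^{(\lfloor v\rfloor)})$. By Eq. 4, $X_i^v(t)$ is Lipschitz in $v$. Its derivative is $a^{t-v}u_i/\mu$ for $v<t$ and zero for $v>t$. By the chain rule, $\Phi'(v)$ is a sum of one term for each neuron.

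Fix $i$, put $\ell=\ell_i^S(v)$, and let $Z$ be the normalized increment of $X_i^v$ on $[v,v+\ell]$. Condition on $\mathcal F_v$, on the other Brownian motions, and on the increments of $B_i$ after $v+\ell$. Then $u_i$ is fixed and $Z$ is standard Gaussian.

Neuron $i$ has no checkpoint inside $(v,v+\ell)$. So the values at $S$ are affine functions of $Z$. The coefficient is $a^{t-v-\ell}s_\ell$ at $(i,t)$ for $t>v$, and zero elsewhere. The term of neuron $i$ is

$$\begin{aligned}
\mathbb E\Big[\sum_{t>v:\,(i,t)\in S}\frac{a^{t-v}}\mu\langle u_i,\nabla_{i,t}G\rangle\Big]
&=\frac{a^\ell}{\mu s_\ell}\,\mathbb E\langle u_i,\nabla_ZG\rangle\\
&=\frac{a^\ell}{\mu s_\ell}\,\mathbb E\big[G\,\langle u_i,Z\rangle\big]\\
&=\lambda_i^S(v)\,\mathbb E_{B,\omega}\big[G\,h_{(i,v,\omega)}\big],
\end{aligned}$$

where the first step is the chain rule, the second is Gaussian integration by parts, and the third uses $u_i=\mathbb E_\omega g_{i,\lfloor v\rfloor}$, (P1), and the definitions of $\lambda_i^S$ and $c_\ell$.

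Now integrate the identity between any two times. Both sides are integrals of $G$ against finite signed measures, because $\lambda_i^S$ is integrable and $\mathbb E|h|\le1$. These measures agree on smooth compactly supported functions, so they are equal. The identity therefore holds for every bounded measurable $G$. □

**Lemma B.4** (One round is exact)**.** *Run one round of* SCHEDULE *from $(r,S)$. Let $V=\Phi(0)$ if it stops, and let $V=\mathbb E_B[G(X^v)(1+h_e(X^v))]$ if it records $e=(i,v,\omega)$. Then $\mathbb E[V]=\Phi(r)$.*

*Proof.* Let $P(v)=\exp(-\int_v^r\sum_i\lambda_i^S)$. The round stops with probability $P(0)$. Otherwise its latest point $(i,v)$ has density $P(v)\lambda_i^S(v)$. Hence

$$\begin{aligned}
\mathbb E[V]&=P(0)\Phi(0)+\int_0^rP(v)\Big(\Phi(v)\sum_i\lambda_i^S(v)+\Phi'(v)\Big)dv\\
&=P(0)\Phi(0)+\int_0^r(P\Phi)'(v)\,dv=\Phi(r),
\end{aligned}$$

where the first step uses Lemma B.3, the second uses $P'=P\sum_i\lambda_i^S$, and the last uses $P(r)=1$. □

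### B.4 BOUNDING THE CLIPPING ERROR

**Lemma B.5** (Clipping)**.** *Fix the first $m$ events of a schedule and a time $v\le v_m$. Write $h_j=h_{e_j}(X^v)$. Then*

$$\mathbb E_B\prod_{j\le m}(1+\operatorname{clip}h_j)=1,\qquad \mathbb E_B\Big[|h_m-\operatorname{clip}h_m|\prod_{j<m}(1+\operatorname{clip}h_j)\Big]\le e^{-L^2/2}.$$

*Proof.* Let $i_j$ be the neuron of $e_j$, and let $Z_j$ be its normalized increment. By (P1) and $c_\ell\le1$, we have $h_j=\langle\theta_j,Z_j\rangle/L$, where $\theta_j$ is $\mathcal F_{v_j}$-measurable and $\|\theta_j\|_2\le1$.

Condition on $\mathcal F_{v_1}$ and on all Brownian motions except $B_{i_1}$. This fixes every $\theta_j$. By (P2) it also fixes $Z_j$ for $j>1$, since either $i_j\ne i_1$, or the interval of $e_j$ ends no later than the checkpoint $(i_1,v_1)$. Meanwhile $Z_1$ remains standard Gaussian. Since clipping is odd, the factor $1+\operatorname{clip}h_1$ has conditional mean one and can be removed.

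Removing the factors in turn proves the first claim and reduces the second to bounding $\mathbb E|h_m-\operatorname{clip}h_m|$. Given $\theta_m$, the variable $Lh_m$ is a centered Gaussian of variance at most one. For $\chi\sim\mathcal N(0,1)$, and using $L\ge1$,

$$\mathbb E|h_m-\operatorname{clip}h_m|\le\mathbb E(|\chi|-L)_+\le2\int_L^\infty x\varphi(x)\,dx\le e^{-L^2/2}.$$

□

### B.5 BOUNDING THE NUMBER OF EVENTS

The next lemma needs no assumption on which neurons read which.

**Lemma B.6** (Stability of the schedule)**.** *We have*

$$\mathbb E[N]\le4L\sqrt{2K\mathcal E}+16(q+1)L^2\mathcal E\le HL^2.$$

*Moreover, the expected work satisfies Eq. 2.*

*Proof.* Let $S_m$ be the checkpoint set after $m$ rounds, held constant after the schedule stops. Let $x_m=\mathbb E[\min(N,m)]$. An event adds at most $q+1$ checkpoints in conditional expectation, so

$$\mathbb E|S_m|\le2K+(q+1)x_m. \tag{5}$$

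Let $D_j=\int_{r_j}^{r_{j-1}}\sum_i\lambda_i^{S_{j-1}}$. Given the earlier rounds, $D_j$ is the minimum of a mean-one exponential variable and the remaining total intensity $M$. Its conditional mean is $1-e^{-M}$, which is also the probability that round $j$ records an event. Thus $x_m=\mathbb E\sum_{j\le m}D_j$.

Checkpoints added in round $j$ or later have time at most $r_j$, so they do not change the intensity on $(r_j,r_{j-1})$. Let $(i,I)$ range over neurons and the intervals between their consecutive checkpoints in $S_m$. There are at most $|S_m|$ such pairs. We get

$$\sum_{j\le m}D_j\le\sum_i\int_0^T\lambda_i^{S_m}=\frac{4L}s\sum_{(i,I)}\beta_i\sqrt{|I|}\le4L\sqrt{\mathcal E\,|S_m|},$$

where the second step integrates over each interval, and the third uses Cauchy–Schwarz with $\sum_{(i,I)}\beta_i^2|I|=TC^2$.

Jensen's inequality and Eq. 5 give $x_m^2\le16L^2\mathcal E\,(2K+(q+1)x_m)$. Since $x_m$ is finite,

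$$x_m\le4L\sqrt{2K\mathcal E}+16(q+1)L^2\mathcal E.$$

Letting $m\to\infty$ proves the first bound. The second follows from $4L\sqrt{2K\mathcal E}\le K+8L^2\mathcal E$.

The expected work is at most $2K+2(q+1)\mathbb E[N]$. The AM–GM inequality gives $(q+1)\mathbb E[N]\le K+24(q+1)^2L^2\mathcal E$, which proves Eq. 2. □

### B.6 LOWER BOUND AND COMPARISON

Consider instances with $d=1$, $a=1$, $w^{(0)}=0$ and no active part, in which each $u_{i,k}=g_{i,k}$ is an unknown constant in $\{-\beta,\beta\}$. Here $q=0$ and $\mathcal E=nT\beta^2/s^2$.

**Theorem B.7** (Optimality)**.** *Suppose an algorithm accesses these instances only through calls to $g$, and samples $w^{(T)}$ to total variation distance $1/10$ on all of them.*

1. *If $10s/\sqrt T\le\beta\le s$, it makes at least $\mathcal E/125$ calls in expectation on some instance.*
2. *If $0\le s\le\beta$ and $T\ge100$, it makes at least $nT/125$ calls in expectation on some instance.*

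*Proof.* For part 1, scale so that $s=1$, and put $\epsilon=5/(\beta\sqrt T)\le1/2$. Draw independent uniform signs $\sigma_i$. Given the signs, let each $u_{i,k}$ equal $\sigma_i\beta$ with probability $(1+\epsilon)/2$, independently.

Given $\sigma_i$, the weight $w_i^{(T)}$ has mean $5\sigma_i\sqrt T$ and variance at most $2T$. By Chebyshev's inequality, its sign differs from $\sigma_i$ with probability at most $0.08$. For the algorithm's output, this probability is at most $0.18$. The laws of the algorithm's transcript and output under $\sigma_i=1$ and $\sigma_i=-1$ are therefore at total variation distance at least $0.64$. By Pinsker's inequality, their relative entropy is at least $0.8$ in each direction.

Each new entry read from row $i$ contributes $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$ to the relative entropy. Other calls contribute nothing. By the chain rule, row $i$ receives at least $0.2/\epsilon^2=\beta^2T/125$ calls in expectation. Summing over $i$ proves part 1.

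For part 2, add independent $\mathcal N(0,(\beta^2-s^2)T)$ noise to each output coordinate. This gives a sampler for noise level $\beta$, to which part 1 applies. □

**Comparing with rescaled subsampling.** A simpler way to sparsify is to apply each update with probability $\rho$ and multiply it by $1/\rho$. For a constant update $\beta$, this preserves the mean but raises the variance per step from $s^2$ to $s^2+\beta^2(1/\rho-1)$. At our budget $\rho\approx L^2\beta^2/s^2\ll1$, the relative change is about $1/L^2$. Already $n\gg L^4$ independent neurons reveal a change of that size. Algorithm 1 only changes the signs of noise increments, and its error decays exponentially in $L^2$.

## C APPLICATIONS TO NEURAL NETWORK TRAINING

Weight decay is allowed in every application. Mini-batch and full-batch gradients in Sections C.2 and C.3 are handled by letting $\omega$ also choose one example from the batch.

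Bounds on the estimators are needed only along typical dense runs. If the dense run stays, with probability $1-\delta'$, among states where the bounds hold, project $g_{i,k}$ onto the ball of radius $\beta_i$. The modified run agrees with the original until it leaves those states, so the total error is at most $\delta+\delta'$.

### C.1 OUTPUT LAYERS WITH LSH

Consider one logistic unit per class, with given inputs $\|x_k\|_2\le1$ and labels $y_{k,i}\in\{0,1\}$. The dense update of row $i$ is $\eta(y_{k,i}-\operatorname{sigmoid}\langle w_i,x_k\rangle)x_k$. We take $s^2=2\eta\tau/n$, which matches a class being the label about once in $n$ steps.

Let $A_k$ contain the positive labels and the rows retrieved for $x_k$ from a fixed hash table built on $w^{(0)}$. LSH training drops all other updates.

**Corollary C.1** (Restoring the dropped updates)**.** *Suppose that, with probability $1-\delta'$ over the dense run, every row outside $A_k$ has activation at most $M/n$ at every step $k$. Then the densely trained layer can be sampled to distance $\delta+\delta'$ with expected work*

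$$O\Big(n+\sum_k|A_k|\Big)+\widetilde O\big(TM^2\eta/\tau\big).$$

*Proof.* Let $p$ be the update on $A_k$. Put $g_{i,k}=-\eta\min(\operatorname{sigmoid}\langle w_i,x_k\rangle,M/n)\,x_k$ for $i\notin A_k$, and $g_{i,k}=0$ otherwise. This run agrees with the dense run with probability at least $1-\delta'$. Apply Theorem B.1 with $q=1$ and $\beta_i=\eta M/n$, so that $C^2/s^2=M^2\eta/(2\tau)$. □

The dropped updates of one step can have total norm about $\eta M$, so they need not be negligible next to the label update.

### C.2 TWO-LAYER NETWORKS

Let $f_w(x)=\frac1n\sum_j\phi(w_j,x)$, where $|\phi|\le1$ and $\|\nabla\phi\|_2\le\Gamma$. Any measurable choice of $\nabla\phi$ at kinks is allowed. For labels $|y_k|\le1$, noisy SGD in the mean-field scaling (Mei et al., 2018) is

$$w_i\leftarrow a\,w_i-\eta\,(f_w(x_k)-y_k)\,\nabla\phi(w_i,x_k)+\sqrt{2\eta\tau}\,\xi_{i,k}.$$

**Corollary C.2.** *For every initialization and data sequence, the trained network can be sampled to distance $\delta$ with expected work*

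$$O\Big(n+\frac{n\Gamma^2t}\tau\,\log\frac{n(2+\Gamma^2t/\tau)}\delta\Big),\qquad t=\eta T.$$

*Proof.* Take no active part. Draw $j\in[n]$ uniformly and put $g_{i,k}=-\eta(\phi(w_j,x_k)-y_k)\nabla\phi(w_i,x_k)$. Then $q=2$, $\beta_i=2\eta\Gamma$ and $\mathcal E=2n\Gamma^2t/\tau$. □

**Example C.3.** *Take $T=n$ examples, $\eta=1/n$, and constant $\Gamma$ and $\tau$. The dense run performs $n^2$ neuron updates. Algorithm 1 touches $O(\log n)$ neurons per example on average, and no test distinguishes the two trained networks with advantage above $n^{-10}$.*

The same proof applies to particles with update $\frac\eta n\sum_jb(w_i,w_j)$, for any measurable force with $\|b\|_2\le\Gamma$. The force need not be a gradient. For fixed $t$, $\tau$ and $\Gamma$, the whole run takes $\widetilde O(n)$ pair evaluations, whereas a single dense step takes $n^2$.

### C.3 DEEP NETWORKS AND SOFTMAX

We use the multilayer mean-field scaling (Nguyen & Pham, 2023). The first layer is $\alpha_j^1=\phi(w_j,x)$. For $l=2,\dots,D$, set

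$$z_i^l=\operatorname{avg}_j\,\psi(\theta_{ij}^l)\,\alpha_j^{l-1},\qquad \alpha_i^l=\sigma(z_i^l).$$

The last layer has one unit, with output $f$. Assume that $\phi,\nabla\phi,\psi,\psi'$ are bounded and that $\sigma\in C^4(\mathbb R)$. The loss is $\mathcal L(f-y)$ or $\mathcal L(yf)$, where $\mathcal L\in C^4(\mathbb R)$ and $|y|\le1$.

Each $w_j$ and each $\theta_{ij}^l$ is a block. A layer with $n_l$ blocks uses step size $\eta n_l$. Put $n=\sum_ln_l$ and $s^2=2\eta\tau$.

**Theorem C.4** (Deep networks)**.** *The trained network can be sampled to distance $\delta$ with expected work $\widetilde O(n+n\eta T/\tau)$. The constant depends on $D$, $\sigma$, $\mathcal L$ and the assumed bounds, but not on the widths or the data.*

We need estimators that pass through nonlinearities without bias. Call a real function of the weights *$(b,q)$-estimable* if it has an unbiased estimator bounded by $b$ that uses at most $q$ reads and elementary operations in expectation. As in Assumption A.1, a seed independent of the weights must determine the reads.

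**Lemma C.5** (Closure)**.** *An average of any number of $(b,q)$-estimable functions is $(b,q+1)$-estimable. If $U$ and $U'$ are $(b,q)$-estimable and $\Theta\in C^3(\mathbb R)$, then $U+U'$, $UU'$ and $\Theta(U)$ are estimable with constants depending only on $b$, $q$ and $\Theta$.*

*Proof.* For an average, estimate a uniformly chosen term. For a sum or product, combine independent estimators.

For $\Theta(U)$ we adapt the Poisson estimator (Beskos et al., 2006). Multiply $\Theta$ by a smooth cutoff equal to one on $[-b,b]$, and write $\Theta(x)=\int\widehat\Theta(z)e^{\mathrm izx}dz$. Since $\Theta$ and $\Theta'''$ are now square integrable, Cauchy–Schwarz and Plancherel show that $M_0=\int|\widehat\Theta|$ and $M_2=\int z^2|\widehat\Theta|$ are finite. We may assume $M_0>0$.

Draw $z$ with density $|\widehat\Theta|/M_0$. Put $\gamma=1+z^2b^2$ and $\gamma'=\sqrt{\gamma^2+z^2b^2}\le\gamma+\frac12$. Draw $J\sim\operatorname{Poisson}(\gamma')$ and independent estimates $U_1,\dots,U_J$ of $U$. Output the real part of

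$$M_0\,\frac{\widehat\Theta(z)}{|\widehat\Theta(z)|}\;e^{\gamma'-\gamma}\prod_{j=1}^J\frac{\gamma+\mathrm izU_j}{\gamma'}.$$

Given $z$, the product has mean $e^{\gamma-\gamma'+\mathrm izU}$, so the output has mean $\Theta(U)$. Every factor of the product has modulus at most one, so the output is bounded by $\sqrt e\,M_0$. Finally, $\mathbb E[J]\le\frac32+b^2M_2/M_0$. □

*Proof of Theorem C.4.* By Lemma C.5 and induction on $l$, all $z_i^l$, $\alpha_i^l$ and $\sigma'(z_i^l)$ are estimable. Define

$$\Delta^D=\sigma'(z^D)\,\frac{\partial\,\mathrm{loss}}{\partial f},\qquad \Delta_j^l=\sigma'(z_j^l)\,\operatorname{avg}_i\Delta_i^{l+1}\psi(\theta_{ij}^{l+1})\quad(2\le l<D).$$

These are estimable by downward induction. By the chain rule, the updates of $\theta_{ij}^l$ and $w_j$ are

$$-\eta\,\Delta_i^l\,\psi'(\theta_{ij}^l)\,\alpha_j^{l-1}\qquad\text{and}\qquad-\eta\,\nabla\phi(w_j,x)\,\operatorname{avg}_i\Delta_i^2\psi(\theta_{ij}^2).$$

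The closure operations are nested only $O(D)$ deep, so $\beta_i=O(\eta)$ and $q=O(1)$. Hence $\mathcal E=O(n\eta T/\tau)$, and Theorem B.1 applies. □

**Corollary C.6** (Softmax)**.** *Train a softmax layer with logits $\phi_i=\phi(w_i,x)$ by noisy SGD on the cross-entropy loss, with step size $\eta$ and $s^2=2\eta\tau/n$. If $\phi$ and $\nabla\phi$ are bounded by constants, the trained layer can be sampled to distance $\delta$ with expected work $\widetilde O(n+T+T\eta/\tau)$.*

*Proof.* Take $A_k=\{y_k\}$, with active update $\eta\nabla\phi_{y_k}$. The slow part is $-\frac\eta ne^{\phi_i}(\operatorname{avg}_je^{\phi_j})^{-1}\nabla\phi_i$. The average lies in a fixed compact subset of $(0,\infty)$, where the reciprocal agrees with a smooth function on $\mathbb R$. Lemma C.5 gives $q=O(1)$ and $\beta_i=O(\eta/n)$. Thus $C^2/s^2=O(\eta/\tau)$. □

## D RELATED WORK

### D.1 EFFICIENT NEURAL NETWORK TRAINING

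SLIDE and MONGOOSE retrieve large activations and discard the rest. Song et al. (2021) and Alman et al. (2023) prove costs per iteration that are sublinear in the width, using shifted activations that are sparse in the kernel regime. Corollary C.2 needs neither condition, but it does need noise. LazyDP (Lim et al., 2024) postpones and aggregates the noise of embedding rows whose gradient is zero. In our setting, the skipped gradients are nonzero and depend on other skipped neurons.

Noisy mean-field training is a standard setting for global convergence with feature learning (Mei et al., 2018; Chizat, 2022; Nitanda et al., 2022). Random batch methods (Jin et al., 2020) reduce the cost of such particle systems by sampling interactions. Thinned mean-field Langevin dynamics (Z. Chen et al., 2026) uses a selected set of about $\sqrt n$ particles. Both move every particle in every step and have polynomially decaying error bounds. Theorem B.1 controls the joint law of all particles, with cost logarithmic in $1/\delta$.

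### D.2 HIGH-ACCURACY SAMPLING

Exact simulation of diffusions by rejection goes back to Beskos & Roberts (2005). First-order rejection sampling gives high-accuracy samplers from gradients, including stochastic ones (F. Chen et al., 2026a;b;c). These methods count queries to the whole gradient. The stochastic bound of F. Chen et al. (2026b) includes a number of queries proportional to the gradient variance. With one sampled partner per particle, that variance can be of order $n$, so a direct application costs order $n^2$.

Subsampled Gibbs and Zig-Zag samplers (Zhang & De Sa, 2019; Bierkens et al., 2019) have cheap steps and preserve a target distribution exactly. They do so by changing the dynamics, so they do not reproduce a given training run. To our knowledge, Theorem B.1 is the first to reproduce the finite-time joint law of such an interacting system to high accuracy with near-linear work.

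### D.3 ORIGINS OF THE TECHNIQUES

Lemma B.3 is a form of the Duhamel, or parametrix, identity. That identity has been combined with random time grids to obtain unbiased estimates of expectations with signed weights (Bally & Kohatsu-Higa, 2015; Henry-Labordère et al., 2017). Andersson & Kohatsu-Higa (2017) use singular step-length densities for this purpose.

Encoding a drift by a biased sign flip is due to Livingstone & Zanella (2022). With a fixed step size, it has weak order one (Livingstone et al., 2024). A backward pass followed by a forward pass is familiar from perfect simulation (Ferrari et al., 2002). Lemma C.5 is a non-adaptive relative of Bernoulli factories (Nacu & Peres, 2005).

Our contribution is the coupled schedule, in which each neuron's rate is set by the next time it will be read, together with its correctness and stability for arbitrary read patterns.

## E DISCUSSIONS

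Slow change makes most gradient updates unnecessary, provided it is measured against the noise. For constant $q$, and in the range covered by Theorem B.7, the black-box cost of the slow part is $C^2/s^2$ per step up to a logarithm.

The result has limits. It needs independent injected noise, and Theorem B.7 shows that no black-box saving is possible once the noise is smaller than the steps. It reproduces the law of the trained network, not a particular noise realization. The active sets must be known in advance, although they can be chosen afresh at each table rebuild for $O(n)$ additional work. Theorem C.4 relies on mean-field normalization, and its constant may grow quickly with depth. We have not measured practical speedups.

We leave open whether the read sets can depend on the current weights, and whether the factor $(q+1)^2$ is necessary.
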